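\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Yset}{\mathsf{Y}}
\newcommand{\Hset}{\mathsf{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\thv}{{\theta_\star}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\as}{\text{-a.s.}}
\newcommand{\kap}[1]{\kappa^\theta\langle #1\rangle}
\newcommand{\iter}[1]{\psi^\theta\langle #1\rangle}

\begin{document}

\title[Maximizers of the asymptotic log-likelihood]{A one-step proof that
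identifies the maximizers of the asymptotic log-likelihood for partially
observed Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J05, 62F12; Secondary 62M05, 62M10}
\keywords{consistency, filtering, hidden Markov models, invariant probability,
maximum likelihood, observation-driven models}

\begin{abstract}
A theorem of Douc, Roueff and Sim identifies the maximizers of the asymptotic
log-likelihood of a partially observed Markov chain with the parameters that
give the true law to the observations. We prove it by a single application of
Bayes' formula to the chain formed by the hidden state and the observed history.
The one-step likelihood ratio is the density, with respect to a natural law for
this chain, of the image of that law after one transition. Being a maximizer
therefore means that this law is invariant. The argument also determines exactly
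how the filtering kernels in the statement must be chosen. Maximizers are
equivalent to the true parameter for every choice. The converse requires a
convention that is tacit in the original proof, can always be met, and cannot
be dropped.
\end{abstract}

\maketitle

\section{Introduction}

When a time series is fitted by maximum likelihood, standard arguments place the
estimator, for large samples, near the set $\Theta_\star$ of maximizers of the
limiting normalized log-likelihood. One then has to relate $\Theta_\star$ to the
true parameter $\thv$. The data cannot separate $\thv$ from the other members of
its class $[\thv]$, that is, from the parameters that give the same stationary
law to the observations. Following Leroux \cite{leroux}, the aim is thus to show
that $\Theta_\star=[\thv]$. The inclusion $\Theta_\star\subseteq[\thv]$ is the
one that yields \emph{equivalence-class consistency}.

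For hidden Markov models (HMMs), such consistency was obtained in \cite{leroux}
for finite state spaces, and in \cite{dmov} for general ones by an exponential
separation of measures. Douc, Roueff and Sim \cite[Theorem~3]{drs} treated all
partially dominated, partially observed Markov chains. They need only a unique
invariant probability and a stationary solution of the filtering equation. Later
work, such as \cite{dor,sdr}, relies on their results, and we know of no other
proof at this level of generality.

The proof in \cite{drs} introduces conditional densities for blocks of every
length and establishes a chain rule for them. A change of measure on each block
then represents the observations by a chain with a certain initial law, and a
second computation shows that this law is invariant. The opposite inclusion is
handled by a separate lemma. Our observation is that the invariance computation
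is the only one needed, provided that the whole observed past is kept in the
state. It then takes the form
\begin{equation}\label{eq:key}
M\bar K=\rho\,M .
\end{equation}
Here $\bar K$ is the transition kernel of the enlarged chain, $M$ is the law of
the true history with a hidden state drawn from the candidate filter, and $\rho$
is the one-step likelihood ratio. A parameter is a maximizer exactly when
$\rho=1$, hence exactly when $M$ is the unique invariant probability of
$\bar K$. Both inclusions are read off from this equivalence.

The equivalence also shows that the statement in \cite{drs} needs a
qualification. The filtering equation may have several stationary solutions. If
an arbitrary one is used at a parameter of $[\thv]$, the inclusion
$[\thv]\subseteq\Theta_\star$ can be false.

\begin{example}\label{ex:walk}
Let $\Xset=\{0,1,2,\dots\}\cup\{\infty\}$, $\Yset=\{-1,1\}$ and
$\Theta=[2/3,3/4]$. With $a^+=\max(a,0)$ and $\infty\pm1=\infty$, consider
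\[
X_{k+1}=(X_k+Y_k)^+,\qquad
\PP(Y_{k+1}=1\mid X_{0:k+1},Y_{0:k})=
\begin{cases}\theta&\text{if }X_{k+1}<\infty,\\
1/3&\text{if }X_{k+1}=\infty.\end{cases}
\]
In the stationary regime $X_k=\infty$, so that $[\thv]=\Theta$. Yet the filter
started from $0$ in the remote past converges to a solution carried by the
finite states. This solution meets the assumptions of \cite{drs} and gives
$\Theta_\star=\{\thv\}$.
\end{example}

We therefore prove $\Theta_\star\subseteq[\thv]$ for every choice of solutions,
and give a necessary and sufficient condition on that choice for equality. The
condition can be met in every model covered by \cite{drs}, and the consistency
results of that paper are unaffected.

The idea of building a measure from the candidate filter and proving it invariant
is due to \cite{drs}. For observation-driven models, the same authors later used
uniqueness of the stationary law to show that a solution of the state recursion
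which predicts correctly is the hidden state \cite[Lemma~5]{drs21}. This is the
closest precursor of our condition for equality. The link between equality in an
entropy inequality and invariance under a kernel acting on infinite pasts is
familiar from Ledrappier's variational principle for $g$-measures
\cite{ledrappier}. Example~\ref{ex:walk} uses Loynes' stationary solution of the
queueing recursion \cite{loynes}; see \cite{sorokin} for related failures to
recover the hidden state in volatility models.

Section~\ref{sec:general} contains the setting, the theorem and its complete
proof. The rest of the paper concerns only the choice of solutions.
Sections~\ref{sec:hmm} and~\ref{sec:odm} show that the condition for equality
holds by itself in the HMMs and in the two GARCH-type models of \cite{drs}.
Example~\ref{ex:walk} is verified in Appendix~\ref{sec:appendix}.

\section{Identifiability through the observed history}\label{sec:general}

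\subsection{Setting and notation}

We work in the framework of \cite[Section~2]{drs}. The spaces
$(\Xset,\mathcal X)$ and $(\Yset,\mathcal Y)$ are Borel, $\nu$ is a
$\sigma$-finite measure on $\Yset$, and $\Theta$ is any set. Each
$\theta\in\Theta$ indexes a Markov kernel on $\Xset\times\Yset$ of the form
\begin{align*}
K^\theta((x,y);\rmd x'\rmd y')&=\kap{y,y'}(x;\rmd x')\,\nu(\rmd y'),\\
\kap{y,y'}(x;\rmd x')&=Q^\theta((x,y);\rmd x')\,g^\theta((x,y,x');y'),
\end{align*}
where $Q^\theta$ is a probability kernel and $g^\theta>0$ is a conditional
probability density with respect to $\nu$. Only the second component of the
chain $(X_k,Y_k)$ is observed.

\begin{enumerate}
\item[(K-1)] Each $K^\theta$ has exactly one invariant probability.
\end{enumerate}

Let $\PP^\theta$ be the law of the stationary chain indexed by $\Z$, and
$\tP^\theta$ the law of its observed component, with expectations $\PE^\theta$
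and $\tE^\theta$. We write $\theta\sim\theta'$ when $\tP^\theta=\tP^{\theta'}$,
and $[\theta]$ for the class of $\theta$.

The \emph{history} at time $k$ is $H_k=Y_{-\infty:k}=(\dots,Y_{k-1},Y_k)$. It
takes values in the product space $\Hset=\Yset^{\{\dots,-1,0\}}$. For
$h\in\Hset$, we denote by $h_0$ its last entry and by $hy\in\Hset$ the history
obtained by appending $y\in\Yset$.

\begin{enumerate}
\item[(K-2)] For each pair $\theta\ne\theta'$, a probability kernel
$\Phi^{\theta,\theta'}$ from $\Hset$ to $\Xset$ solves the filtering equation:
for every $A\in\mathcal X$,
\begin{equation}\label{eq:filter}
\Phi^{\theta,\theta'}(H_1;A)=
\frac{\int\Phi^{\theta,\theta'}(H_0;\rmd x)\,\kap{Y_0,Y_1}(x;A)}
{\int\Phi^{\theta,\theta'}(H_0;\rmd x)\,\kap{Y_0,Y_1}(x;\Xset)},
\qquad\tP^{\theta'}\as
\end{equation}
\end{enumerate}

On the diagonal, let $\Phi^{\theta,\theta}$ be the \emph{exact filter}, that is,
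the conditional law of $X_0$ given $H_0$ under $\PP^\theta$. Recall that a random
variable with values in a Borel space has a regular conditional law, which is
almost surely unique \cite[Theorem~6.3]{kallenberg}. For all $\theta,\theta'$,
set
\begin{equation}\label{eq:p}
p^{\theta,\theta'}(y|h)=\int\Phi^{\theta,\theta'}(h;\rmd x)\,
\kap{h_0,y}(x;\Xset).
\end{equation}
As a function of $y$, this is a positive probability density with respect to
$\nu$. Conditioning first on $(X_0,H_0)$ shows that
$p^{\theta,\theta}(\cdot|H_0)$ is the conditional density of $Y_1$ given $H_0$
under $\tP^\theta$, which is how \cite{drs} defines it. The asymptotic
normalized log-likelihood and its maximizing set are
\[
\ell(\theta,\thv)=\tE^\thv\big[\ln p^{\theta,\thv}(Y_1|H_0)\big],\qquad
\Theta_\star=\operatorname*{argmax}_{\theta\in\Theta}\ell(\theta,\thv).
\]

\subsection{Main result}

\begin{theorem}\label{thm:main}
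Assume \textup{(K-1)} and \textup{(K-2)}, and let $\thv\in\Theta$.
\begin{enumerate}
\item[\textup{(i)}] For every $\theta\in\Theta$, the likelihood gap
\[
D(\theta)=\tE^\thv\left[\ln
\frac{p^{\thv,\thv}(Y_1|H_0)}{p^{\theta,\thv}(Y_1|H_0)}\right]
\]
is well defined in $[0,\infty]$. It vanishes if and only if $\theta\sim\thv$ and
\begin{equation}\label{eq:exact}
\Phi^{\theta,\thv}(H_0;\cdot)=\Phi^{\theta,\theta}(H_0;\cdot),
\qquad\tP^\thv\as
\end{equation}
\item[\textup{(ii)}] If $\ell(\thv,\thv)$ is finite, then
$\thv\in\Theta_\star\subseteq[\thv]$, and
\[
\Theta_\star=[\thv]
\]
if and only if \eqref{eq:exact} holds for all $\theta\in[\thv]$.
\item[\textup{(iii)}] Whenever $\theta\sim\theta'$, the choice
$\Phi^{\theta,\theta'}=\Phi^{\theta,\theta}$ satisfies \eqref{eq:filter}. The
condition in \textup{(ii)} can thus always be met, for all $\thv$ at once.
\end{enumerate}
\end{theorem}

\begin{proof}
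Fix $\theta$ and write $\Phi=\Phi^{\theta,\thv}$. Under $\PP^\theta$, the pair
$(X_k,H_k)$ is a stationary Markov chain with kernel
\[
\bar K((x,h);A\times B)=\int\one_B(hy)\,\kap{h_0,y}(x;A)\,\nu(\rmd y).
\]
Its marginal law is the first of the two probabilities
\begin{align*}
\Pi(\rmd x\,\rmd h)&=\tP^\theta(H_0\in\rmd h)\,\Phi^{\theta,\theta}(h;\rmd x),\\
M(\rmd x\,\rmd h)&=\tP^\thv(H_0\in\rmd h)\,\Phi(h;\rmd x).
\end{align*}

\emph{Step 1: $\Pi$ is the only invariant probability of $\bar K$.}
Run the $\bar K$-chain from an invariant probability $\Pi'$, and let $Y_k$ be the
last entry of $H_k$. Then $(X_k,Y_k)_{k\ge0}$ is a stationary $K^\theta$-chain,
so by (K-1) the vector $(X_n,Y_{0:n})$ has the same law as under $\PP^\theta$.
Since $(X_n,H_n)$ has law $\Pi'$ and $H_n$ ends with $Y_{0:n}$, the measures
$\Pi'$ and $\Pi$ have the same finite-dimensional marginals. Hence $\Pi'=\Pi$.

\emph{Step 2: Bayes' formula.}
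Let $\rho(hy)=p^{\theta,\thv}(y|h)/p^{\thv,\thv}(y|h)$, with the value $1$ on the
null set where either density is infinite. For $\theta\ne\thv$ and measurable
sets $A\subseteq\Xset$ and $B\subseteq\Hset$,
\begin{align}
M\bar K(A\times B)
&=\tE^\thv\left[\int\nu(\rmd y)\,\one_B(H_0y)
\int\Phi(H_0;\rmd x)\,\kap{Y_0,y}(x;A)\right]\notag\\
&=\tE^\thv\left[\one_B(H_1)\,
\frac{\int\Phi(H_0;\rmd x)\,\kap{Y_0,Y_1}(x;A)}{p^{\thv,\thv}(Y_1|H_0)}\right]
\label{eq:bayes}\\
&=\tE^\thv\big[\one_B(H_1)\,\rho(H_1)\,\Phi(H_1;A)\big].\notag
\end{align}
The second equality holds because $Y_1$ has the positive conditional density
$p^{\thv,\thv}(\cdot|H_0)$, and the third is \eqref{eq:filter}. As $H_1$ and
$H_0$ have the same law, we have obtained $M\bar K=\rho M$. Comparing total
masses gives $\tE^\thv[\rho(H_1)]=1$.

\emph{Step 3: conclusion.}
Assertion (i) is trivial for $\theta=\thv$, so let $\theta\ne\thv$. The function
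$t-1-\ln t$ is nonnegative and vanishes only at $t=1$. Therefore
$D(\theta)=\tE^\thv[\rho(H_1)-1-\ln\rho(H_1)]$ is well defined in $[0,\infty]$,
and Steps 2 and 1 give
\[
D(\theta)=0\iff\rho(H_1)=1\ \ \tP^\thv\as\iff M\bar K=M\iff M=\Pi .
\]
Now $M=\Pi$ means that the marginals on $\Hset$ agree, which by stationarity is
$\theta\sim\thv$, and that the conditional laws on $\Xset$ agree, which is
\eqref{eq:exact}. This proves (i). Assertion (ii) follows from
$\ell(\theta,\thv)=\ell(\thv,\thv)-D(\theta)$.

For (iii), take $\thv=\theta$. The equality of $M\bar K(A\times B)$ with
\eqref{eq:bayes} did not use (K-2) and still holds. Since $M=\Pi$ is invariant,
this quantity is also $\tE^\theta[\one_B(H_1)\Phi^{\theta,\theta}(H_1;A)]$. As
$B$ is arbitrary, $\Phi^{\theta,\theta}$ solves the filtering equation almost
surely under $\tP^\theta$, and $\tP^\theta=\tP^{\theta'}$ for
$\theta'\sim\theta$.
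\end{proof}

\subsection{Relation to the original statement}

Theorem~3 of \cite{drs} asserts $\Theta_\star=[\thv]$ under (K-1) and (K-2). The
two provisos in Theorem~\ref{thm:main}(ii) are not written there. Both are used
in its proof, and the assertion is false if either is omitted.

\begin{remark}[Finiteness]
Equation (2.13) of \cite{drs} compares $\ell(\thv,\thv)$ with
$\ell(\theta,\thv)$ by subtraction, which presupposes finiteness. To see that it
matters, let $\Xset$ be a single point and let $\nu$ be the counting measure on
the integers. Consider two i.i.d.\ models, one given by a positive mass function
of infinite entropy, the other by the same function with two unequal masses
exchanged. Then $\ell\equiv-\infty$, so both parameters are maximizers, but they
are not equivalent. Theorem~\ref{thm:main}(i) requires no integrability and
covers this case too.
\end{remark}

\begin{remark}[Choice of the kernels]
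The inclusion $[\thv]\subseteq\Theta_\star$ is deduced in \cite{drs} from
Lemma~6 of that paper. The lemma concerns random variables $G(\theta)$ that do
not depend on the true parameter, and it is applied to
$\ln p^{\theta,\thv}(Y_1|H_0)$. This identifies $p^{\theta,\thv}$ with
$p^{\theta,\theta}$ for $\theta\sim\thv$. By Theorem~\ref{thm:main}(i), that
identification is equivalent to \eqref{eq:exact}. Example~\ref{ex:walk} shows
that it does not follow from (K-1) and (K-2), while
Theorem~\ref{thm:main}(iii) shows that it places no restriction on the model.
\end{remark}

\section{The case of hidden Markov models}\label{sec:hmm}

The HMMs in \cite[Section~3]{drs} have a positive transition density with respect
to a $\sigma$-finite measure $\mu$, by Assumption (D-1) there. They are covered
by the next result, so that no convention on the kernels is needed for them.

\begin{proposition}
Assume \textup{(K-1)} and \textup{(K-2)}, and let $\theta\sim\thv$. If all the
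measures $Q^\theta((x,y);\cdot)$ are equivalent to one measure $\mu$, then
\eqref{eq:exact} holds.
\end{proposition}

\begin{proof}
We may take $\theta\ne\thv$, and we keep the notation of the previous proof. Each
$\kap{y,y'}(x;\cdot)$ is equivalent to $\mu$. Both $\Phi$ and
$\Phi^{\theta,\theta}$ solve \eqref{eq:filter}, almost surely for all $A$ at
once, because $\mathcal X$ is countably generated. Hence $\Phi(H_1;\cdot)$ and
$\Phi^{\theta,\theta}(H_1;\cdot)$ are almost surely equivalent to $\mu$, and so
$M=e^f\Pi$ for a real-valued measurable function $f$.

Put $f_k=f(X_k,H_k)$ and $U=f_0-f_1$. Integrating $\one_B(h)e^{-f(x,h)}$ against
both sides of \eqref{eq:key} gives $\PE^\theta[e^U|H_1]=\rho(H_1)$, and thus
$\PE^\theta[e^U]=1$. Since $f_0$ and $f_1$ have the same law,
\[
\PE^\theta[U^+]=\int_{\mathbb R}\PP^\theta(f_1\le t<f_0)\,\rmd t
=\int_{\mathbb R}\PP^\theta(f_0\le t<f_1)\,\rmd t=\PE^\theta[(-U)^+],
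\]
and this is finite because $U^+\le e^U$. So $\PE^\theta[e^U-1-U]=0$, which forces
$U=0$ and then $\rho(H_1)=1$ almost surely. Thus $D(\theta)=0$, and
Theorem~\ref{thm:main}(i) applies.
\end{proof}

\section{The case of observation-driven models}\label{sec:odm}

Here $(\Xset,d)$ is a complete separable metric space and
$X_{k+1}=\psi^\theta_{Y_k}(X_k)$ for a measurable map
$(x,y)\mapsto\psi^\theta_y(x)$. Write
$\iter{y_{j:k}}=\psi^\theta_{y_k}\circ\dots\circ\psi^\theta_{y_j}$. For
$\theta\ne\thv$, the kernel used in \cite[Section~4]{drs} is
\begin{equation}\label{eq:backward}
\Phi^{\theta,\thv}(H_0;\cdot)=\delta_W,\qquad
W=\lim_{m\to\infty}\iter{Y_{-m:-1}}(x),
\end{equation}
where the limit is assumed to exist $\tP^\thv$-almost surely for some
$x\in\Xset$. The kernel of Example~\ref{ex:walk} has this form, and all the maps
in that example are continuous for the discrete metric. The theorem of
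\cite[Section~4.2]{drs} therefore needs the proviso \eqref{eq:exact} as well. It
is satisfied when the recursion forgets its starting point, by the usual
invertibility argument; compare \cite[Lemma~8]{drs21}.

\begin{proposition}
Assume \textup{(K-1)}, let $\theta\sim\thv$, and let $\Phi^{\theta,\thv}$ be
given by \eqref{eq:backward}. Suppose that
$d(\iter{y_{0:m}}(x),\iter{y_{0:m}}(x'))\to0$ for every $x'\in\Xset$ and every
sequence $(y_k)_{k\ge0}$. Then \eqref{eq:exact} holds.
\end{proposition}

\begin{proof}
Under $\PP^\theta$, stationarity shows that $d(\iter{Y_{-m:-1}}(x),X_0)$ has the
same law as $d(\iter{Y_{0:m-1}}(x),\iter{Y_{0:m-1}}(X_0))$, which tends to $0$.
Hence $X_0=W$ almost surely. As $W$ is a function of $H_0$, the exact filter is
$\delta_W$.
\end{proof}

In the negative binomial and normal mixture GARCH models of
\cite[Examples~2 and~3]{drs}, the two iterates differ by $a^{m+1}(x-x')$ and
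$\mathbf A^{m+1}(x-x')$, respectively. All coefficients are nonnegative, and
\cite{drs} requires $a+rb<1$ in the first model and a spectral radius less than
$1$ for $\mathbf A+\mathbf b\boldsymbol\gamma^T$ in the second. Thus $a^m\to0$
and $\mathbf A^m\to0$, and the proposition applies to both.

\appendix

\section{Postponed verification of Example~\ref{ex:walk}}\label{sec:appendix}

Take for $\nu$ the counting measure, so that $g^\theta>0$.

\emph{Assumption} (K-1). If $X_0<\infty$, then $Y_1,Y_2,\dots$ are i.i.d.\ with
mean $2\theta-1>0$, and $X_{n+1}\ge Y_1+\dots+Y_n\to\infty$ almost surely. If
$X_0=\infty$, then $X_n=\infty$ for all $n$. From any initial law, we thus have
$\PP(X_n=j)\to0$ for each finite $j$, so an invariant probability must be carried
by $\{\infty\}\times\Yset$. There is exactly one such invariant probability, and
it makes the $Y_k$ i.i.d.\ with $\tP^\theta(Y_k=1)=1/3$. In particular,
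$[\thv]=\Theta$.

\emph{Assumption} (K-2). With the empty sum equal to $0$, let
\[
W_k=\sup_{n\ge0}\,(Y_{k-1}+\dots+Y_{k-n}).
\]
Then $W_{k+1}=(W_k+Y_k)^+$, and $W_k$ is almost surely finite because the
stationary observations have mean $-1/3$. The measure $\kap{y,y'}(x;\cdot)$ is a
positive multiple of $\delta_{(x+y)^+}$. Hence the kernel
$\Phi^{\theta,\theta'}(H_0;\cdot)=\delta_{W_0}$ solves \eqref{eq:filter} for all
$\theta\ne\theta'$. It is of the form \eqref{eq:backward}, since
\[
\iter{Y_{-m:-1}}(0)=\max_{0\le n\le m}(Y_{-1}+\dots+Y_{-n})
\]
almost surely equals $W_0$ for all large $m$.

\emph{The maximizing set.} For $\theta\ne\thv$, formula \eqref{eq:p} gives
$p^{\theta,\thv}(1|H_0)=\theta$ almost surely, whereas
$p^{\thv,\thv}(1|H_0)=1/3$. As $\theta\ne1/3$,
\[
\ell(\theta,\thv)=\tfrac13\ln\theta+\tfrac23\ln(1-\theta)
<\tfrac13\ln\tfrac13+\tfrac23\ln\tfrac23=\ell(\thv,\thv).
\]
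Therefore $\Theta_\star=\{\thv\}\ne[\thv]$. \qed

\end{document}
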